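# Causal Width: Which Probabilistic Circuits Support All of Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic circuits are known to support a few causal formulae, under determinism conditions tailored to each formula. We determine which circuit architectures support *every* identifiable causal effect. An architecture consists of a vtree, a width bound, and an assignment of the variables to the vertices of a causal graph. We attach to it a number $\kappa$, its *causal width*. For any fixed graph and any $N$-bit circuit of that architecture, every identifiable effect can be compiled to $m$ bits of precision in time $(N+m)^{O(\kappa)}$, with no determinism assumption. Conversely, for every architecture with at least six graph vertices and width bound at least 68, some identifiable effect has complexity $N^{\Omega(\kappa)}$. This lower bound is unconditional for the size of the output circuit, and holds under the exponential time hypothesis for approximating a single probability. We also show that backdoor adjustment with a binary outcome on structured decomposable and deterministic circuits takes polynomial time at any precision. Its known hardness therefore depends on how the parameters are encoded.

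## 1 Introduction

When a causal effect is identifiable, the do-calculus expresses it through sums, products and quotients of the observational distribution [5, 6]. If the vertices of the causal graph stand for high-dimensional vectors, these sums have exponentially many terms. A perfect model of the observational distribution may then still leave the effect out of computational reach.

Wang and Kwiatkowska [1] asked which model classes make causal formulae tractable. They gave a #P-hardness reduction for backdoor adjustment on probabilistic circuits (PCs), and algorithms for the backdoor and frontdoor formulae on strongly deterministic PCs. Broader classes of formulae and circuits were left open. The obstacle is division. A general formula divides by sums of quotients and then sums again, whereas known algorithms can divide only by a deterministic circuit.

We answer the question for architectures specified by a vtree and a width bound. Exact answers can have exponentially many digits, so we ask for $m$ digits in time polynomial in $m$. One combinatorial parameter then governs the complexity. It gives a lower bound for each individual architecture (Theorem 1) and a matching algorithm for all causal formulae (Theorem 2). The same method handles circuits of unbounded width whose hidden states are determined by the evidence up to a bounded number of possibilities (Theorem 3).

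**Related Work** The pipelines of [1] build on Vergari et al. [4]. Wang and Kwiatkowska [2] later weakened strong determinism to marginal determinism and treated an extension of the napkin formula. Wang et al. [3] lowered the running times. These works give sufficient conditions, formula by formula, and justify each division by determinism. Dechter et al. [7] bound the cost of evaluating formulae on empirical distributions.

Several of our tools have precedents. Bottom-up compression is used to approximate total variation distance in time polynomial in the inverse error [8, 9]. The analyticity of products of positive matrices is exploited in [10, 11]. Our compiler is a form of cross interpolation [12], with pivots chosen as barycentric spanners [13]. Testing a linear equation with a steep quotient comes from [14], and a lower bound for every structure is in the spirit of Marx [15].

## 2 Preliminaries

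**Circuits** Let $\boldsymbol V$ be a set of $n$ variables with finite domains. We write smooth, structured decomposable PCs in their standard tensor form [18], obtained in polynomial time by merging consecutive sum nodes. Let $T$ be the vtree with its root suppressed. Its leaves are the variables, and its other vertices have degree three.

Each edge of $T$ has a finite set of *states*. Each inner vertex has a nonnegative table indexed by the states of its three edges. Each leaf has a nonnegative table indexed by its value and the state of its edge. A *run* $h$ assigns a state to every edge, and $p(h,\boldsymbol v)$ is the product of the selected table entries. The circuit represents the distribution $p(\boldsymbol v)=\sum_h p(h,\boldsymbol v)$. Its *width* is the largest number of states on an edge. Rooting $T$ at any edge recovers a PC in the usual form.

A *signed* circuit may have negative entries. Signed circuits on $T$ can be evaluated, marginalized, added and multiplied exactly in polynomial time. Widths add under addition and multiply under multiplication.

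Parameters are rationals written in binary, and $N$ is the total input length. For a connected part $P$ of $T$ with variables $\boldsymbol V_P$, let $e_P(\boldsymbol v_P)$ be the product of its tables, summed over the states of its inner edges. This is a tensor indexed by the states of the edges leaving $P$. Its entries are sums of distinct squarefree monomials in the parameters, also after variables are summed out. They therefore have $O(N)$ bits, and the nonzero ones lie in $[2^{-N},2^N]$.

**Formulae** The variables are partitioned into $q\ge2$ nonempty *clusters*, which are the vertices of an acyclic directed mixed graph. A distribution is *compatible* with the graph if it is generated by a causal model with that latent projection.

A *formula* is built from $p$ by summation over a cluster ($\mathtt{MARG}$), products ($\mathtt{PROD}$) and reciprocals ($\mathtt{INV}$, with $1/0:=0$). Conditioning is a composition of these. We regard every formula as a function of all of $\boldsymbol V$. Its *size* $\sigma$ counts operations and occurrences of $p$. By induction, its nonzero values lie in $[2^{-\sigma N},2^{\sigma N}]$.

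We use the completeness of the ID algorithm [5, 6]: every identifiable effect $p_{\boldsymbol X}(\boldsymbol Y)$ equals, on all strictly positive compatible distributions, a formula that depends only on the graph and the query.

**Precision** To *compute $F$ to $m$ bits* is to output a signed circuit on $T$ that is within $2^{-m}$ of $F$ everywhere. Adding $\sigma N$ bits gives the same relative error at nonzero values.

Exact rational output is infeasible even at constant width. Let $\boldsymbol Z$ consist of $k$ bits encoding an integer $j$, let $X,Y$ be bits, and let $p(x,y,\boldsymbol z)$ be proportional to $1$ at $(x,y)=(1,1)$, to $j+1$ at $(1,0)$, and to $(2^k-j)/2$ at $x=0$. Each of these is a sum of nonnegative univariate functions, and so has width at most two. The backdoor formula equals $2^{-k}\sum_{j<2^k}1/(j+2)$. Its denominator is divisible by every prime between $2^{k-1}$ and $2^k$, so it has $\Omega(2^k)$ digits.

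## 3 Tractability of Nested Causal Formulae

**Definition 1** (Architecture). *An architecture consists of a tree $T$, a partition of its leaves into clusters, and a width bound $w$. Its circuits are all circuits on $T$ of width at most $w$, with arbitrary finite domains.*

**Definition 2** (Causal Width). *For a set $E$ of edges, call the components of $T-E$ that contain variables* pieces. *We say $E$ is a* cut system *if every piece $P$ has variables from just one cluster and is incident to $b(P)\le2$ edges of $E$. The causal width is the minimum, over cut systems,*

$$\kappa=\min_E\ \sum_{P}\min\big(|\boldsymbol V_P|,\ w^{b(P)}\big).$$

A *branch* is a component of $T$ minus one edge. For fixed $q$, three cases illustrate the definition.

- If every cluster is the leaf set of a branch, then $\kappa\le qw$. A mixture of $w$ product distributions respects every vtree, so it falls under this case for every choice of clusters.
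- Suppose $T$ is a chain, as for a hidden Markov model, and there are $q\ge3$ clusters, each an interval of at least $w^2$ variables. Then $\kappa=\Theta(w^2)$, because a piece of a middle cluster is a single leaf or has $b(P)=2$.
- If two clusters alternate along a chain, then $\kappa=\Theta(n)$.

All our lower bounds use one graph $G^*$, a napkin graph with a covariate. It has vertices $\boldsymbol K,\boldsymbol A,\boldsymbol A',\boldsymbol Z,\boldsymbol X,\boldsymbol Y$, and any further clusters are isolated. The vertex $\boldsymbol K$ is a parent of the other five. The remaining directed edges are

$$\boldsymbol A\to\boldsymbol A',\qquad \boldsymbol A\to\boldsymbol Z,\qquad \boldsymbol A'\to\boldsymbol Z,\qquad \boldsymbol Z\to\boldsymbol X\to\boldsymbol Y .$$

One hidden variable $U$ confounds $\boldsymbol A,\boldsymbol A',\boldsymbol X$, and another, $U'$, confounds $\boldsymbol A,\boldsymbol A',\boldsymbol Y$. Write $\boldsymbol a$ for a value of $\boldsymbol A\cup\boldsymbol A'$. For any $\boldsymbol z$, the ID algorithm gives

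$$p_{\boldsymbol x,\boldsymbol k}(\boldsymbol y)=\frac{\sum_{\boldsymbol a}p(\boldsymbol a|\boldsymbol k)\,p(\boldsymbol x,\boldsymbol y|\boldsymbol a,\boldsymbol z,\boldsymbol k)}{\sum_{\boldsymbol a}p(\boldsymbol a|\boldsymbol k)\,p(\boldsymbol x|\boldsymbol a,\boldsymbol z,\boldsymbol k)},\qquad p_{\boldsymbol x}(\boldsymbol y)=\sum_{\boldsymbol k}p(\boldsymbol k)\,p_{\boldsymbol x,\boldsymbol k}(\boldsymbol y).\tag{1}$$

**Theorem 1** (Lower Bounds). *For every $q\ge6$ there is $\gamma>0$ with the following property. In every architecture with $q$ clusters, $w\ge68$ and $\kappa\ge1/\gamma$, the clusters can be identified with the vertices of $G^*$ so that the following hold, even for strictly positive circuits compatible with $G^*$.*

*(a) There are inputs of arbitrarily large length $N$, and $m=O(\log N)$, for which every signed circuit on $T$ computing $p_{\boldsymbol X,\boldsymbol K}(\boldsymbol Y)$ to $m$ bits has width $\Omega(N^{\gamma\kappa})$.*

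*(b) Under the exponential time hypothesis (ETH), no algorithm approximates $p_{\boldsymbol x}(\boldsymbol y)$ within a factor of two in time $O(N^{\gamma\kappa})$.*

**Corollary 1.** *Approximating $p_{\boldsymbol x}(\boldsymbol y)$ within $2^{-m}$, with $m$ in unary, is #P-hard for strictly positive chain circuits of width at most 68 that are compatible with $G^*$.*

The quotient inside the inner sum of (1) lets $\boldsymbol A\cup\boldsymbol A'$ range over a list of constraints on $\boldsymbol K$. The inner sum detects whether some constraint is violated, and the outer sum counts solutions. Up to a constant factor, causal width is the number of variables that such a list can address through the circuit.

## 4 Symbolic Causal Inference without Determinism

Intermediate results of a pipeline have large width, so we cannot invert them as circuits. Instead, we show that each of them depends analytically on a few quantities of the *original* circuit, and we rebuild it from its values at selected points.

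**Tractable Compilation** A *subtraction-free expression* is built from indeterminates and nonnegative constants by sums, products and reciprocals, again with $1/0=0$. Indeterminates have *degree* one and constants have degree zero. A sum takes the largest degree of its terms, a product adds degrees, and a reciprocal preserves degree. The length of the expression is unrestricted.

Root $T$ at an edge. For a vertex $t$, write $\boldsymbol u$ for a value of the variables in the subtree of $t$, and $\boldsymbol c$ for a *context*, meaning a value of all other variables.

**Definition 3** (Summary). *An $(r,d)$-summary of $F$ at $t$ is a map $\boldsymbol u\mapsto x(\boldsymbol u)\in\mathbb Q_{\ge0}^I$, computable in time polynomial in $N$, with $|I|\le2N$ and nonzero entries in $[2^{-N},2^N]$. For every context $\boldsymbol c$ there must exist $I_{\boldsymbol c}\subseteq I$ and a subtraction-free expression $\Phi_{\boldsymbol c}$ of degree at most $d$ such that, for all $\boldsymbol u$,*

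$$F(\boldsymbol u,\boldsymbol c)=\Phi_{\boldsymbol c}\big(x_{I_{\boldsymbol c}}(\boldsymbol u)\big)\quad\text{and}\quad x_{I_{\boldsymbol c}}(\boldsymbol u)\text{ has at most }r\text{ nonzero entries.}$$

The algorithm is given the maps $x$. It does not need $I_{\boldsymbol c}$ or $\Phi_{\boldsymbol c}$.

**Proposition 1** (Tractable Compilation). *Let $0\le F\le2^B$ have an $(r,d)$-summary at every vertex, where $r,d\ge1$, and put $L=N+B+r+d$. Then $F$ can be computed to $m$ bits in time $(L+m)^{O(r)}$, given an oracle that evaluates $F$ within $2^{-\mu}$, for some $\mu=2m+O(L^3)$.*

**Tractable Formulae** Causal width bounds the summaries of all formulae at once.

**Proposition 2.** *For a suitable root, every formula of size $\sigma$ has a $(\kappa,\sigma\kappa^2)$-summary at every vertex. The root and the maps can be found in time $N^{O(\kappa)}$.*

**Theorem 2** (Tractable Causal Inference). *Every formula of size $\sigma$ can be computed to $m$ bits in deterministic time $\big(2^\sigma(N+m)\big)^{O(\kappa)}$. In particular, for a fixed causal graph and strictly positive compatible circuits, every identifiable effect can be computed to $m$ bits in time $(N+m)^{O(\kappa)}$.*

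**Corollary 2** (Dichotomy). *Fix $q\ge6$, and take any class of architectures with $q$ clusters and width bounds at least 68. All identifiable effects can be computed to $m$ bits in time polynomial in $N+m$ on this class if and only if its causal width is bounded. Under ETH, the same holds if only single interventional probabilities are required.*

**Wide Circuits** Zeros in the tables can make a wide circuit easier than its architecture suggests. Call a state of an edge *live* given $\boldsymbol w$ if it has positive joint probability with $\boldsymbol W=\boldsymbol w$.

**Definition 4** (Ambiguity). *A set $\boldsymbol W$ has ambiguity at most $r$, where $r\ge1$, if every edge with variables of $\boldsymbol W$ on both sides has at most $r$ live states given any $\boldsymbol w$.*

Ambiguity is at most the width. It is one under the marginal determinism of [2, 3], since the active child of every sum node meeting $\boldsymbol W$ is then fixed from the root downward. This includes the tractable conditioning sets of [1].

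**Theorem 3.** *A fixed formula can be computed to $m$ bits in time $(N+m)^{O(r)}$, at any width, in each of the following cases.*

*(a) It applies $\mathtt{INV}$ only to marginals $p(\boldsymbol W)$ for sets $\boldsymbol W$ of ambiguity at most $r$.*

*(b) Every cluster is the leaf set of a branch, and given any value of the cluster, every edge in or leaving that branch has at most $r$ live states.*

Part (a) applies to the backdoor and frontdoor formulae on any vtree. At bounded width they are therefore tractable, whereas (1) is not.

**Corollary 3.** *On structured decomposable and deterministic circuits over $\boldsymbol X\cup\boldsymbol Y\cup\boldsymbol Z$, where $\boldsymbol Y$ has $r$ values, the backdoor formula can be computed to $m$ bits in time $(N+m)^{O(r)}$.*

The hard instances in Theorem 1 of [1] have this form with $r=2$. Their leaves take values $e^{-w_i}$, where the weights $w_i$ come from number partitioning [14] and are written in binary. Such parameters do not have polynomial length when written as fractions. With rational parameters, the same circuits are tractable to any precision.

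## 5 Conclusion

Causal width determines, up to a constant factor, the exponent of general causal inference on an architecture. Determinism is unnecessary, but the arrangement of the clusters in the vtree matters once divisions are nested. The results have limits. The algorithms return finite-precision answers as signed circuits, and we make no claim that they are practical. The lower bounds use six clusters, width 68 and growing domains. They classify architectures, and leave open which individual causal queries are tractable at bounded width on every vtree.

## A Proofs

### A.1 Proof of Theorem 1 and Corollary 1

Write $|\tau|$ for the number of variables in a branch $\tau$. Given distinct clusters $\boldsymbol K,\boldsymbol A,\boldsymbol A'$, a *$\boldsymbol K$-branch* is a branch whose variables all lie in $\boldsymbol K$. A *reader* is a subtree of one of two kinds.

1. A path between two leaves in $\boldsymbol A\cup\boldsymbol A'$, together with some $\boldsymbol K$-branches $\tau$ hanging from it. Its *capacity* is $\min\big(w^2,\sum_\tau\min(w,|\tau|)\big)$.
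2. A $\boldsymbol K$-branch $\tau$, together with a path from it to a leaf in $\boldsymbol A\cup\boldsymbol A'$. Its capacity is $\min(w,|\tau|)$.

The one or two leaves in $\boldsymbol A\cup\boldsymbol A'$ are the reader's *ends*.

**Lemma 1.** *If $q\ge3$, then for some $\boldsymbol K,\boldsymbol A,\boldsymbol A'$ there are edge-disjoint readers of total capacity at least $\kappa/(6q^3)$.*

*Proof.* Colour each leaf by its cluster. Extend this to all vertices with as few bichromatic edges as possible. Call the monochromatic components *regions*, and call the edges leaving a region its *boundary edges*.

A region with one boundary edge is a branch $\tau$, and we give it weight $\min(w,|\tau|)$. For any other region, its *skeleton* is the smallest subtree containing its boundary edges. The skeleton's vertices of degree one or three divide it into paths, called *segments*. From each inner vertex of a segment hangs a branch contained in the region. Give the segment weight $\min\big(w^2,\sum_\tau\min(w,|\tau|)\big)$, summing over these branches.

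Cut all bichromatic edges, and all edges at skeleton vertices of degree three. In each segment of weight less than $w^2$, also cut off the hanging branches. This is a cut system whose cost is at most the total weight. Hence some colour $\boldsymbol K$ carries weight at least $\kappa/q$.

Let $S$ be the set of vertices coloured $\boldsymbol K$. No superset of $S$ that avoids the leaves of other colours has fewer outgoing edges than $S$. Otherwise, recolouring that superset with $\boldsymbol K$ would reduce the number of bichromatic edges. Apply Menger's theorem with $S$ contracted to a vertex. The edges leaving $S$ then extend to edge-disjoint *exit paths*, which run outside $S$ and end at leaves of other colours. A $\boldsymbol K$-region with one boundary edge, together with its exit path, is a reader of the second kind.

Now take the skeleton of any other $\boldsymbol K$-region, regard each segment as one edge, and root it at a leaf. For a non-root vertex $z$, let $o(z)$ be the path from $z$ to its right child and then through left children to a leaf. If $z$ is a leaf, put $o(z)=\{z\}$. For each vertex $z$ with children, let $\Pi(z)$ consist of $z$ joined to the paths $o(z')$ of its children $z'$. This path connects two leaves of the skeleton and contains the one or two segments directly below $z$.

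A vertex $y$ lies on $o(z)$ only for $z=y$ and for at most one proper ancestor $z$. So $y$ lies on at most three of the paths $\Pi(z)$. Order these paths by the depth of $z$. An earlier path meeting $\Pi(z)$ must contain $z$, so there are at most two such paths. The greedy algorithm therefore divides the paths into three classes, each vertex-disjoint.

Assign to $\Pi(z)$ the heaviest segment directly below $z$. Some class receives at least a sixth of the region's weight. Extend its paths by their exit paths, and attach the branches of their assigned segments. This gives edge-disjoint readers of the first kind.

The readers obtained have total capacity at least $\kappa/(6q)$. There are at most $q^2$ possibilities for the set of colours of a reader's ends. Keep the most valuable one, and choose $\boldsymbol A,\boldsymbol A'$ to contain it. $\square$

Put $s=\lfloor w/68\rfloor\ge w/136$. In each reader of the first kind, select $\min\big(s^2,\sum_\tau\min(s,|\tau|)\big)$ variables, at most $s$ from each branch. Give them distinct addresses $(\alpha,\beta)\in[s]^2$. In each reader of the second kind, select $\min(s,|\tau|)$ variables. Call the selected variables $K_1,\dots,K_\ell$. Then

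$$\ell\ge\gamma_0\kappa,\qquad \gamma_0=1/(6\cdot136^2q^3).$$

Give each $K_i$ the domain $[M]$. Let each end $\lambda$ carry a variable $J_\lambda$, all with a common domain $\mathcal J$.

**Lemma 2.** *For any maps $i:\mathcal J\to[\ell]$ and $f:[M]\to\mathbb Q_{>0}$, there is a nonnegative, unnormalized circuit on $T$ of width at most $2s+1$ that has value $f(K_{i(j)})$ whenever all $J_\lambda$ equal $j$.*

*Proof.* Every edge has an *idle* state, and edges outside the readers have no other. The readers are vertex-disjoint, since each uses at least two of the three edges at its inner vertices. The table entries described below equal one unless stated otherwise, and all others are zero.

An end with value $j$ puts its edge in the idle state if $K_{i(j)}$ lies in another reader. Otherwise, in a reader of the first kind, one end emits $(\mathrm{left},\alpha)$ and the other emits $(\mathrm{right},\beta)$, where $(\alpha,\beta)$ is the address of $K_{i(j)}$.

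A vertex of the path may copy a state along the path while its third edge is idle. The vertex whose branch contains the address $(\alpha,\beta)$ may instead join $(\mathrm{left},\alpha)$ on its left to $(\mathrm{right},\beta)$ on its right, and send the name of the addressed variable into the branch. In a reader of the second kind, the end emits the name directly.

A name is copied along the path to its variable, with side edges idle, and that leaf contributes the factor $f$. Inner vertices allow three idle edges, and leaves other than ends allow an idle edge. When all $J_\lambda=j$, exactly one run has nonzero weight, and this weight is $f(K_{i(j)})$. $\square$

A *clause* forbids a conjunction $K_{i_1}=b_1\wedge K_{i_2}=b_2$, where $i_1=i_2$ is allowed. A *solution* is a value $\boldsymbol k$ that violates no clause.

**Lemma 3.** *Given the readers and a nonempty list $\mathcal J$ of clauses, one can construct in time polynomial in $n$, $M$ and $|\mathcal J|$ a strictly positive circuit of width at most $w$, compatible with $G^*$, with the following properties.*

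*(i) The number $\rho(\boldsymbol k)=p_{X=1,\boldsymbol k}(Y=1)$ is at least $0.49$ for solutions, and less than $1/(50M^\ell)$ otherwise.*

*(ii) The number $2M^\ell\,p_{X=1}(Y=1)$ is within $1/8$ of the number of solutions.*

*Proof.* **The circuit.** Each of $\boldsymbol Z,\boldsymbol X,\boldsymbol Y$ contains one bit, written $Z,X,Y$. One end, which carries $J_1$, also carries a bit $Z'$. Unused variables have one-element domains. Thus $\boldsymbol a=(\boldsymbol J,z')$, where $\boldsymbol J=(J_\lambda)_\lambda$.

Let $\Omega$ be the number of values of $\boldsymbol J$. Put $\delta=1/(2^{12}\Omega M^\ell)$ and $R=\delta^{-2}$. For $e\in\{1,2\}$, let $g_e^\pm$ be the circuit of Lemma 2 for the maps $j\mapsto i_e(j)$ and $f(k)=R^{\pm k}$. Define

$$\Delta(\boldsymbol J,\boldsymbol k)=\sum_{\pm}\Big(R^{\pm\sum_\lambda(J_\lambda-J_1)}+R^{\pm\sum_\lambda(J_\lambda^2-J_1^2)}+\sum_{e=1}^2R^{\mp b_e(J_1)}g_e^\pm\Big),$$

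where clauses are numbered by consecutive integers. Four of the eight terms are products of univariate functions, so $\Delta$ has width at most $4+4(2s+1)$.

If the first two exponents both vanish, then $\sum_\lambda(J_\lambda-J_1)^2=0$. Consequently, $\Delta=8$ if all $J_\lambda$ name the same clause and $\boldsymbol k$ violates it. In every other case $\Delta\ge R$.

Put $\eta=\delta/(1+\sum_{\boldsymbol J,\boldsymbol k}\Delta)$, which is computed by marginalization. Let $p$ be proportional to the following positive function.

| | $x=1,\ y=1$ | $x=1,\ y=0$ | $x=0$, each $y$ |
|---|---|---|---|
| $z\ne z'$ | $\delta$ | $\delta$ | $\frac12-\delta$ |
| $z=z'$ | $\eta\delta(\Delta+1)$ | $\eta\big(\delta(\Delta+1)+1-2\delta\big)$ | $\eta(\frac12-\delta)\Delta$ |

This function has the form $f_0+f_1\Delta$, where $f_0,f_1\ge0$ depend on four bits. Any such $f_i$ has width at most four: copy the bits to a vertex at which each of the three branches contains at most two of them. The total width is at most $4+4(8s+8)\le68s\le w$. All exponents are polynomially bounded, so all parameters have polynomial length.

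**The value of formula (1).** Over $x,y$, the two rows sum to $1$ and to $\eta(\Delta+1)\le\delta$. Hence $Z'$ is a fair bit independent of $(\boldsymbol J,\boldsymbol K)$. Moreover, $p(\boldsymbol k)$ is within a factor $1+\delta$ of $M^{-\ell}$, and $p(\boldsymbol J|\boldsymbol k)\ge1/(2\Omega)$. The table gives

$$p(1,1|\boldsymbol a,z,\boldsymbol k)=\delta,\qquad p(1,0|\boldsymbol a,z,\boldsymbol k)=\delta+\mathbb 1[z=z']\,\frac{1-2\delta}{\Delta+1}.$$

So for both values of $z$, the quotient in (1) at $x=y=1$ equals

$$\rho(\boldsymbol k)=\frac{\delta}{2\delta+(\frac12-\delta)\,\xi(\boldsymbol k)},\qquad \xi(\boldsymbol k)=\mathbb E\Big[\frac1{\Delta+1}\,\Big|\,\boldsymbol k\Big].\tag{2}$$

For a solution, $\xi\le\delta^2$, so $(1-\delta)/2\le\rho\le1/2$. Otherwise $\xi\ge1/(18\Omega)$, so $\rho\le72\Omega\delta<1/(50M^\ell)$.

In the sum $2M^\ell\sum_{\boldsymbol k}p(\boldsymbol k)\rho(\boldsymbol k)$, each solution contributes a number within $2\delta$ of one. The other terms total at most $4/50$. Since $2\delta M^\ell+4/50<1/8$, properties (i) and (ii) follow once $p$ is shown to be compatible.

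**Compatibility.** Fix $\boldsymbol k$, and define a joint law of $(\boldsymbol a,\bar X,\bar Y)$ with $\bar X\in\{0,1,\bot\}$ and $\bar Y\in\{0,1\}$. Draw $\boldsymbol a$ from $p(\boldsymbol a|\boldsymbol k)$. Given $\boldsymbol a$, put

$$\Pr[\bar X=z,\ \bar Y=y]=p(1,y|\boldsymbol a,z,\boldsymbol k)\qquad(z,y\in\{0,1\}).$$

These four numbers total at most $4\delta+1/9<1$. With the remaining probability, put $\bar X=\bot$ and let $\bar Y$ be Bernoulli with mean $\rho(\boldsymbol k)$. By (2), $\Pr[\bar Y=1\mid\bar X]=\rho(\boldsymbol k)$ for all three values of $\bar X$. Thus $\bar X$ and $\bar Y$ are independent.

Let $U=(\bar X^{\boldsymbol k})_{\boldsymbol k}$ and $U'=(\bar Y^{\boldsymbol k})_{\boldsymbol k}$ be independent hidden variables with these marginals. Draw $\boldsymbol k$ from $p(\boldsymbol k)$. Draw $\boldsymbol a$ from its conditional law given $(\bar X^{\boldsymbol k},\bar Y^{\boldsymbol k})$, first $\boldsymbol A$ and then $\boldsymbol A'$. Draw $Z$ from $p(z|\boldsymbol a,\boldsymbol k)$, and set $X=\mathbb 1[\bar X^{\boldsymbol k}=Z]$. Let $Y=\bar Y^{\boldsymbol k}$ if $X=1$, and let $Y$ be a fair bit otherwise. This model has graph $G^*$ and observational distribution $p$. $\square$

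*Proof of Theorem 1.* Fix the architecture. There are at most $\ell^2M^2$ distinct clauses. So the construction time in Lemma 3, and hence $N$, is $O(M^c)$ for an absolute constant $c\ge1$. Also $N\ge M$.

(a) Take $\gamma\le\gamma_0/(6c)$, so that $\ell\ge6$. Some edge of $T$ has at least $\ell'=\lfloor\ell/3\rfloor$ selected variables on each side. Match $\ell'$ pairs across this edge, and use clauses forcing each pair to be equal. Fix $X=Y=1$, and fix all other unmatched variables.

The effect becomes a matrix of order $M^{\ell'}$. Its diagonal entries are at least $0.49$, and its other entries lie in $[0,1/(50M^\ell))$. An entrywise error of at most $1/(50M^\ell)$, which corresponds to $m=O(\log N)$, leaves it strictly diagonally dominant and hence nonsingular. The matrix computed by a signed circuit has rank at most the number of states on the chosen edge. The width is therefore at least $M^{\ell'}\ge M^{\ell/6}=\Omega(N^{\gamma\kappa})$.

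(b) ETH implies that, for some $\epsilon>0$, 3-colourability of $\nu$-vertex graphs cannot be decided in time $O(3^{\epsilon\nu})$ [16]. Pad such a graph with isolated vertices and split it into $\ell$ groups of size $\lceil\nu/\ell\rceil$. Let $K_i$ range over the $M=3^{\lceil\nu/\ell\rceil}$ colourings of group $i$. Use clauses forbidding monochromatic edges.

The quantity in Lemma 3(ii) is at least $7/8$ if the graph is colourable, and at most $1/8$ otherwise. A factor-two approximation distinguishes these cases. Since $\gamma\kappa\ge1$, an algorithm as in (b) would decide colourability in total time $O(M^{c\gamma\kappa})=O(3^{c\gamma\nu/\gamma_0})$. This is impossible if $\gamma\le\epsilon\gamma_0/c$. $\square$

*Proof of Corollary 1.* Take a chain with leaves $J_1,K_1,\dots,J_\ell,K_\ell$, where all $J_i$ lie in $\boldsymbol A$, followed by one leaf of each remaining cluster. The paths from $J_i$ to $K_i$ are edge-disjoint readers. Apply Lemma 3 with $w=68$, $M=2$, and one clause for each edge of a given $\ell$-vertex graph, so that the solutions are its independent sets. Precision $m=\ell+4$ determines their number, and counting independent sets is #P-hard [17]. $\square$

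### A.2 Proof of Proposition 1

**Lemma 4.** *Let $\Phi$ be subtraction-free of degree at most $d$, where $d\ge1$, and let $x^0$ have positive coordinates. Then $\Phi$ extends holomorphically to a neighbourhood of the polydisc $|\zeta_j-x_j^0|\le x^0_j/(2d)$, and $|\Phi(\zeta)|\le e\,\Phi(x^0)$ there.*

*Proof.* Put $\mathcal E_\theta=\{e^\xi:\xi\in\mathbb C,\ |\xi|\le\theta\}$. For $0<\theta\le1$, this set is bounded by the simple curve $\varphi\mapsto\exp(\theta e^{i\varphi})$. The tangent direction $\pi/2+\varphi+\theta\sin\varphi$ is nondecreasing, so the set is convex. Also $\mathcal E_\theta\mathcal E_{\theta'}=\mathcal E_{\theta+\theta'}$ and $1/\mathcal E_\theta=\mathcal E_\theta$.

Since $-\ln(1-1/(2d))<1/d$, we have $\zeta_j\in x_j^0\,\mathcal E_{1/d}$ on a neighbourhood of the polydisc. By induction, every subexpression $\Psi$ of degree $d'\le d$ satisfies

$$\Psi(\zeta)\in\Psi(x^0)\,\mathcal E_{d'/d}.$$

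For sums this uses convexity and $\Psi(x^0)\ge0$. For products and reciprocals it uses the two identities above. In particular, each subexpression is identically zero or nowhere zero, so all reciprocals are holomorphic. $\square$

**Lemma 5.** *Under the assumptions of Proposition 1, for every vertex $t$ and every $\mu$ there is a rational vector $\psi_t(\boldsymbol u)$ with $(L+\mu)^{O(r)}$ coordinates, computable in time $(L+\mu)^{O(r)}$, with the following property. For every context $\boldsymbol c$, some linear function of $\psi_t(\boldsymbol u)$ is within $2^{-\mu}$ of $F(\boldsymbol u,\boldsymbol c)$ for all $\boldsymbol u$.*

*Proof.* Divide each interval $[2^i,2^{i+1})$ with $|i|\le N$ into $4d$ equal half-open *cells*. Put $D=\mu+\lceil B\rceil+2r$. The coordinates of $\psi_t$ are all products

$$\prod_{j\in S}\mathbb 1[x_j(\boldsymbol u)\in C_j]\;x_j(\boldsymbol u)^{\alpha_j},$$

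where $S\subseteq I$, $|S|\le r$, each $C_j$ is a cell, and $0\le\alpha_j\le D$. Their number and cost are as claimed.

Fix $\boldsymbol c$, and let $\Lambda(\boldsymbol u)=\{j\in I_{\boldsymbol c}:x_j(\boldsymbol u)>0\}$. Group the values $\boldsymbol u$ into classes, according to $\Lambda(\boldsymbol u)$ and the cells containing these coordinates.

Take a class with set $\Lambda$, and a member $\boldsymbol u^0$. In $\Phi_{\boldsymbol c}$, set the indeterminates outside $\Lambda$ to zero, and expand around $x^0=x_\Lambda(\boldsymbol u^0)$. Every member of the class satisfies $|x_j-x^0_j|\le x^0_j/(4d)$ for $j\in\Lambda$. By Lemma 4 and Cauchy's estimate, the Taylor term with multi-index $\alpha$ has modulus at most $e2^B2^{-|\alpha|}$ on the class. Truncating at degree $D$ in each coordinate therefore gives error at most

$$e\,2^B\cdot r\,2^{r-1}2^{-D}\le2^{-\mu}.$$

Multiply each truncated series by the indicator of its class, and add the results. This approximates $F(\cdot,\boldsymbol c)$ everywhere. Because $|\Lambda(\boldsymbol u)|\le r$, inclusion–exclusion gives

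$$\mathbb 1[\Lambda(\boldsymbol u)=\Lambda]=\sum_{\Lambda\subseteq S\subseteq I_{\boldsymbol c},\ |S|\le r}(-1)^{|S\setminus\Lambda|}\prod_{j\in S}\mathbb 1[x_j(\boldsymbol u)>0].$$

Each factor $\mathbb 1[x_j>0]$ is a sum of cell indicators. Hence the approximation is a linear function of $\psi_t$. $\square$

*Proof of Proposition 1.* From any list of rational vectors, one can select in polynomial time a basis in which every listed vector has coefficients in $[-2,2]$ [13]. To see this, clear denominators, restrict to a maximal independent set of coordinates, and start from any basis. Whenever a vector has a coefficient of modulus above two, exchange it for the corresponding basis vector. This more than doubles the modulus of an integer determinant, so Hadamard's inequality bounds the number of exchanges by a polynomial.

We select a set $\mathcal U_t$ of values $\boldsymbol u$ for each vertex $t$, from the leaves upward. At a leaf, the *candidates* are all its values. At a vertex with children $t_1,t_2$, they are the pairs in $\mathcal U_{t_1}\times\mathcal U_{t_2}$. Select a basis $\mathcal U_t$ among the candidates so that each candidate satisfies

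$$\psi_t(\boldsymbol u)=\sum_{a\in\mathcal U_t}\lambda_t(\boldsymbol u,a)\,\psi_t(a),\qquad|\lambda_t(\boldsymbol u,a)|\le2.$$

Choose $\Gamma=(L+\mu)^{O(r)}$ with $\Gamma\ge2|\mathcal U_t|+1$ for all $t$. By Lemma 5, every candidate $\boldsymbol u$ and every context $\boldsymbol c$ satisfy

$$\Big|F(\boldsymbol u,\boldsymbol c)-\sum_a\lambda_t(\boldsymbol u,a)F(a,\boldsymbol c)\Big|\le\Gamma2^{-\mu}.\tag{3}$$

The output circuit has state set $\mathcal U_t$ on the edge above $t$, and table $\lambda_t$ at $t$. Let $f^t_a(\boldsymbol u)$ be the value computed by the subtree of $t$ in state $a$. Let $n_t$ be the number of vertices in that subtree. By induction, $\sum_a|f^t_a(\boldsymbol u)|\le\Gamma^{n_t}$. We claim that for all $\boldsymbol u$ and $\boldsymbol c$,

$$\Big|F(\boldsymbol u,\boldsymbol c)-\sum_af^t_a(\boldsymbol u)F(a,\boldsymbol c)\Big|\le n_t\Gamma^{n_t}2^{-\mu}.\tag{4}$$

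At a leaf this is (3). At an inner vertex, first apply (4) at $t_1$, with context $(\boldsymbol u_2,\boldsymbol c)$. Then apply it at $t_2$, with each context $(a_1,\boldsymbol c)$ for $a_1\in\mathcal U_{t_1}$. Finally apply (3) to each pair $(a_1,a_2)$. The three errors total at most

$$\big(n_{t_1}\Gamma^{n_{t_1}}+n_{t_2}\Gamma^{n_{t_1}+n_{t_2}}+\Gamma^{n_{t_1}+n_{t_2}+1}\big)2^{-\mu},$$

which proves (4).

At the root edge, join the two sides by the table of oracle values for $F(a_1,a_2)$, and absorb this table into one endpoint. The same calculation bounds the final error by $2n\Gamma^{2n}2^{-\mu}$.

We have $\log_2(2n\Gamma^{2n})=O(L^2\log(L+\mu))$. This is at most $\mu/2$ whenever $\mu\ge c'L^3$, for a large absolute constant $c'$. Thus $\mu=2m+c'L^3$ suffices. Every step consists of exact linear algebra on data of length $(L+m)^{O(r)}$, which gives the running time. $\square$

### A.3 Proof of Proposition 2, Theorem 2 and Corollary 2

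*Proof of Proposition 2.* An optimal cut system has at most $\kappa$ pieces. After discarding cut edges incident to no piece, it has at most $2\kappa$ edges. It can therefore be found in time $N^{O(\kappa)}$: for $j=1,2,\dots$, search the sets of at most $2j$ edges for a cut system of cost at most $j$. Root $T$ at one of its edges, so that each piece has exactly one cut edge above it.

Every formula of size $\sigma$ is a subtraction-free expression of degree at most $\sigma\kappa$ in the entries of the tensors $e_P(\boldsymbol v_P)$, where $P$ ranges over the pieces. We check this by induction. The function $p$ is multilinear in these tensors, with nonnegative coefficients. Products and reciprocals are immediate. A cluster is a union of sets $\boldsymbol V_P$. Summing over it adds copies of an expression in which the tensors of those pieces are replaced by constants, and this does not increase the degree.

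Fix a vertex $t$, and let $P_t$ be the part of a piece $P$ in the subtree of $t$. If $P_t$ is nonempty, it is connected and has one edge above it. Its other outgoing edges are cut edges below $P$. Thus at most $b(P)$ edges leave $P_t$. For each such piece, put into $x(\boldsymbol u)$:

- the entries of $e_{P_t}$, if $w^{b(P)}\le|\boldsymbol V_P|$;
- otherwise, the indicator of each value of each variable in $P_t$.

This vector has at most $\kappa+N\le2N$ coordinates, and at most $\kappa$ of them are nonzero.

For a fixed context, each entry of $e_P$ is a nonnegative linear combination of the entries of $e_{P_t}$, or is constant if $P_t$ is empty. In the second case above, the entries of $e_{P_t}$ are themselves polynomials in the indicators, with nonnegative coefficients and degree at most $|\boldsymbol V_P|\le\kappa$. Substitution gives an expression $\Phi_{\boldsymbol c}$ of degree at most $\sigma\kappa^2$, with $I_{\boldsymbol c}=I$. $\square$

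*Proof of Theorem 2.* Put $B=\sigma N$ and recurse on the formula. For $p$, return the input. For $\mathtt{MARG}$, compute the argument to $m+N$ bits and marginalize exactly. The sum has at most $2^N$ terms.

For $\mathtt{PROD}$ or $\mathtt{INV}$, apply Proposition 1 with the summaries of Proposition 2. To implement the oracle, compute each argument once to $\mu+2B+4$ bits, and evaluate the resulting circuits at the requested points. The true values lie in $\{0\}\cup[2^{-B},2^B]$. Comparison with $2^{-B-1}$ therefore detects zeros. The product or reciprocal can then be returned within $2^{-\mu}$, rounded to $O(\mu+B)$ bits.

Each level of recursion replaces $m$ by at most $2m+(\sigma N)^{O(1)}$. All precisions are thus at most $2^\sigma\big(m+(\sigma N)^{O(1)}\big)$. There are at most $\sigma$ recursive calls. Each takes time $\big(2^\sigma(N+m)\big)^{O(\kappa)}$, including the evaluations of its arguments' circuits. The statement about effects follows from the completeness of ID. $\square$

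*Proof of Corollary 2.* There are finitely many graphs and queries on $q$ vertices. If causal width is bounded, Theorem 2 handles all of them in polynomial time. Conversely, suppose they all have polynomial-time algorithms, with a common exponent $c$. If causal width is unbounded, the class contains an architecture with $\gamma\kappa>\max(c,1)$. This contradicts Theorem 1(a) for circuit output. For single probabilities it contradicts Theorem 1(b), since $O(N)$ bits give a factor-two approximation. $\square$

### A.4 Proof of Theorem 3 and Corollary 3

*Proof of Theorem 3.* (a) We first compute $F=1/p(\boldsymbol W)$, where we may assume $\boldsymbol W\ne\emptyset$. Root $T$ at the edge of a leaf in $\boldsymbol W$. At that leaf, the indicators of its values form a $(1,1)$-summary. At a vertex whose subtree has no variable of $\boldsymbol W$, the empty vector is a summary.

At any other vertex $t$, write

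$$p(\boldsymbol w)=\sum_ax_a(\boldsymbol u)\,g_a(\boldsymbol c).$$

Here $a$ ranges over the states of the edge above $t$, and $x,g$ are the tensors of its two sides with the variables outside $\boldsymbol W$ summed out. Put $I_{\boldsymbol c}=\{a:g_a(\boldsymbol c)>0\}$. A state $a\in I_{\boldsymbol c}$ with $x_a(\boldsymbol u)>0$ is live, and the edge has variables of $\boldsymbol W$ on both sides. So $x$ is an $(r,1)$-summary. Since $F$ can be evaluated exactly, Proposition 1 applies.

Carry out the remaining sums and products exactly on signed circuits. There are constantly many of them, so the time remains $(N+m)^{O(r)}$. Each multiplies an error of at most one by at most $2^{\sigma N+2}$. Hence $\sigma(\sigma N+2)$ extra bits suffice.

(b) Delete all states of probability zero, which does not change $p$. Follow the proof of Proposition 2, with the $q$ branches as pieces, and always put the vector $e_{P_t}$ into the summary. Let $I_{\boldsymbol c}$ consist of the coordinates that have a positive coefficient in some entry of the corresponding $e_P$.

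Suppose such a coordinate $a$ of $e_{P_t}$ is positive. It then contributes positively to an entry of $e_P(\boldsymbol v_P)$. The state indexing that entry has positive probability, so the rest of the tree gives it positive weight after marginalization. Hence $a$ is live given $\boldsymbol v_P$. There are at most $r$ such coordinates per piece, so we obtain $(qr,\sigma q)$-summaries. The proof of Theorem 2 now applies unchanged. $\square$

*Proof of Corollary 3.* In a deterministic circuit, every complete assignment has at most one run of positive weight. Given $(\boldsymbol x,\boldsymbol z)$, each edge therefore has at most $r$ live states, one for each value of $\boldsymbol Y$. The backdoor formula $\sum_{\boldsymbol z}p(\boldsymbol z)\,p(\boldsymbol x,\boldsymbol y,\boldsymbol z)/p(\boldsymbol x,\boldsymbol z)$ inverts only $p(\boldsymbol X\cup\boldsymbol Z)$, so Theorem 3(a) applies. $\square$
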